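\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\eps}{\varepsilon}

\title{Recovering Continuous Latent Actions and Nonparametric Dynamics\\ from Polylogarithmically Many Demonstrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

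\begin{document}
\maketitle

\begin{abstract}
How many demonstrators does it take to learn a continuous action space from data that contain no actions? Demonstrator diversity is known to identify finitely many latent actions when the policies are sufficiently scattered. We treat $d$-dimensional actions, Gaussian policies with unknown state-dependent means and covariances, and a transition kernel that is unrestricted apart from rank and separation conditions. The policies may all lie in an arbitrarily small patch. Our main result is that $\log^d(1/\delta)$ random demonstrators, up to powers of $\log\log(1/\delta)$, are necessary and sufficient to recover the effect of every policy in the patch to accuracy $\delta$ at a given state. Recovery is modulo an affine change of actions and a common noise floor, both of which are unavoidable. The same demonstrators reveal all but an arbitrarily small fraction of their own policies, and $N$ transitions give error $N^{-1/2+\eta}$ for every $\eta>0$. We also prove two global results at the population level. Actuator limits reduce the ambiguity over a connected state space to one signed permutation. If the motor noise is instead an unknown diffusion on an unknown compact manifold, with no symmetry in its metric, then the action space and all intended actions are identified up to one diffeomorphism shared by all states.
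\end{abstract}

\section{Introduction}

Videos of people driving, flying and handling objects are abundant, but the commands behind them are not recorded. Latent action models try to supply these commands \citep{schmidt2024,bruce2024}. In a random environment the difficulty is to separate what the agent did from what merely happened. \citet{schur2026} proposed to use the identity of the demonstrator, which changes the policy and leaves the physics alone. With $k$ actions this gives a nonnegative matrix factorization at each state, whose minimum-volume solution is correct when the policies are sufficiently scattered. Continuity then aligns the action labels across states.

Neither step carries over to continuous control. Scattering requires each action to receive probability zero from some demonstrator, which excludes policies with full support. The alignment step needs a finite group of relabelings, whereas a continuous action can be reparametrized in a way that varies smoothly with the state. There is also a new obstacle. The kernel is now infinite-dimensional, and each demonstrator reveals only one average of it. The analogue of having $k$ demonstrators for $k$ actions, applied to a grid of mesh $\delta$, would call for $\delta^{-d}$ demonstrators.

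We show that about $\log^d(1/\delta)$ suffice, provided the demonstrators differ in precision as well as in intention. Consider pilots flying a drone in gusty wind. From one pilot we cannot tell a shaky hand from a gust. But a shaky pilot behaves like an average of steadier pilots who aim in slightly different directions. This is a linear relation among policies, so it survives passage through any transition kernel. Its infinitesimal form is the heat equation. The observed transition laws therefore lie on a surface that solves the heat equation in unknown coordinates. We prove that the surface determines those coordinates, and that a few noisy points on it determine them approximately.

Theorem~\ref{thm:exact} describes the ambiguity at one state. Our main results, Theorems~\ref{thm:upper} and~\ref{thm:lower}, give nearly matching bounds on the number of demonstrators, with almost linear dependence on the fitting error. The upper bound applies to every fitted kernel, with no smoothness, rank or volume constraint on the fit. The lower bound holds even when the policies are known, so not knowing them costs only powers of $\log\log(1/\delta)$ in the number of demonstrators. Theorems~\ref{thm:global} and~\ref{thm:diffusion} align the actions across states, and the second of these also drops the Gaussian assumption.

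\section{Related Work}

The closest work is \citet{schur2026}. We take from it the data model, the exclusion restriction and the connectedness argument for a finite symmetry group. Its statewise results rest on the volume criterion of \citet{fu2018}, and it gives no error bounds. Our results concern a different action space and do not contain its theorems. \citet{lachapelle2025} identifies discrete actions under deterministic dynamics, and \citet{levine2025} use agents with different policies to learn controllable states. Hidden choices have also been studied in dynamic discrete choice \citep{huxin2019} and with noisy action proxies \citep{bian2026}.

At a fixed state, our model is a latent variable model with an auxiliary variable. The standard identifiability theorems for such models assume an invertible observation map \citep{hyvarinen2019,buchholz2023}, possibly followed by additive noise \citep{khemakhem2020}. \citet{wang2026} use changes in diffusion covariance to identify the coordinates of a latent stochastic differential equation. \citet{huschennach2008} and \citet{zheng2025} allow general noise by using three conditionally independent measurements. We have a single outcome with no such structure, and we determine how many values of the auxiliary variable are needed.

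The algebra behind our rigidity step has precedents. \citet{depalma2015} classify bounded linear maps that send all Gaussians to Gaussians. They substitute the characteristic function into the heat equation and compare degrees, and Lemma~\ref{lem:chain} and its first use below are a local form of their calculation. Maps that preserve the heat equation are known as caloric morphisms \citep{shimomura2000,nishio2003}, and the comparison of symbols in the proof of Theorem~\ref{thm:diffusion} is standard in that theory. In our problem no map between the two models is given. We must construct one from finitely many approximate coincidences and show that the rigidity is stable. For this we use the Remez inequality of \citet{brudnyi1973} and the dimension bound of \citet{goldberg1995}.

\section{Problem Setting}

The data are triples $(O_t,O_{t+1},E)$, where $O_t$ lies in a measurable space $\cO$ and $E$ names the demonstrator. The action $A_t\in\R^d$ is hidden. Let $\cS$ be a linear space of symmetric $d\times d$ matrices that contains a positive definite matrix. The main examples are the scalar matrices, the diagonal matrices and all symmetric matrices. Put
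\[
\Theta=\R^d\times\{\Sigma\in\cS:\Sigma\succ0\},\qquad D=d+\dim\cS .
\]

\begin{assumption}[Structural assumptions]\label{ass:basic}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Given $O_t=o$ and $A_t=a$, the next observation has law $T(o,a)$, whatever the demonstrator and the past.
\item At state $o$, demonstrator $e$ draws $A_t\sim\cN(\mu_e(o),\Sigma_e(o))$, where $\theta_e(o)=(\mu_e(o),\Sigma_e(o))\in\Theta$.
\end{enumerate}
\end{assumption}

This assumption is in force throughout, except that Section~\ref{sec:diffusion} replaces (ii). The kernel $T$ need only be measurable. Any processing of the Gaussian command that the demonstrators share, such as squashing or clipping, is part of $T$.

\paragraph{Observable and latent objects.}
When the state is fixed we omit it. The \emph{response map}
\[
U(\mu,\Sigma)=\int T(a)\,\cN(da;\mu,\Sigma),\qquad \Sigma\succ0,
\]
gives the next-observation law under each Gaussian policy. It is the model of the dynamics that a planner using such policies needs. We observe the laws $p_e=U(\theta_e)$, and neither $U$ nor any $\theta_e$. Primes denote the objects of a candidate model.

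To compare laws, fix a countable family $\cG$ of measurable functions $\varphi:\cO\to[-1,1]$ that separates finite signed measures, and let $\|\nu\|=\sup_{\varphi\in\cG}|\int\varphi\,d\nu|$. Total variation on a standard Borel space is of this form. So is the norm of an injective kernel mean embedding into a separable Hilbert space, for a kernel bounded by one.

\paragraph{Goal.}
Two changes of model are invisible in the data. One can change action coordinates affinely, and one can move a common amount of Gaussian noise between the policies and the environment. We aim to recover $U$ and the $\theta_e$ up to these changes.

\begin{definition}[Gauge map]
A \emph{gauge map} is a map $g(\mu,\Sigma)=(M\mu+b,\ M\Sigma M^\top+K)$, where $M$ is invertible, $b\in\R^d$ and $K$ is symmetric.
\end{definition}

\section{Theoretical Guarantees}

We first identify the model at one state from a population of demonstrators. We then determine how many demonstrators are needed, and finally we align the states. To begin, we show that diversity of intentions alone does not allow an error bound that is polynomial in the fitting error.

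\begin{proposition}[Instability when only the means vary]\label{prop:means}
Let $\cO$ be finite. Let the entries of $T(a)$ be trigonometric polynomials, with arbitrary real frequencies, that are bounded below by a positive constant. Suppose $\Sigma_e=I$ for all $e$ and the means fill the unit ball. There is $c>0$ such that, for every integer $n\ge1$ and all small $t>0$, some model with $\Sigma_e'=I$ satisfies
\[
\sup_e\|U'(\theta_e')-p_e\|=O(t^n)
\qquad\text{and}\qquad
\inf_{M,b}\ \sup_e|\mu_e'-M\mu_e-b|\ge ct .
\]
\end{proposition}

\subsection{Statewise identifiability}

\begin{assumption}[Identifiability conditions]\label{ass:rank}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $\theta\in\Theta$, the signed measures $\partial_\mu^\alpha U(\theta)$ with $1\le|\alpha|\le4$ are linearly independent.
\item $U$ is injective on $\Theta$.
\end{enumerate}
\end{assumption}

Call $T$ \emph{complete} if $\int T(a)\,\nu(da)=0$ implies $\nu=0$ for every finite signed measure $\nu$. This is the continuous form of the linear independence of action effects assumed by \citet{schur2026}. It implies Assumption~\ref{ass:rank}, because the $\mu$-derivatives of a Gaussian density are linearly independent. For example, $T$ is complete if some part of the next observation is an injective function of the action plus independent noise with nowhere vanishing characteristic function. The rest of the observation may be arbitrary.

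\begin{theorem}[Statewise identifiability]\label{thm:exact}
Suppose Assumption~\ref{ass:rank} holds and the set $\{\theta_e\}$ is not Lebesgue-null in $\Theta$. Consider any candidate $(d',\cS',T',(\theta_e'))$ with $D'\le D$ and $U'(\theta_e')=p_e$ for all $e$. Then $d'=d$, and there is a gauge map $g$ with $M\cS M^\top=\cS'$ and $K\in\cS'$ such that:
\begin{enumerate}[label=(\alph*)]
\item $U'(g\theta)=U(\theta)$ whenever $\theta$ and $g\theta$ have positive definite covariance;
\item $\theta_e'=g\theta_e$ whenever $\theta_e$ lies outside a fixed null set;
\item if $K_+$ and $K_-$ are the positive and negative parts of $M^{-1}KM^{-\top}$, then
\begin{equation}\label{eq:floor}
T'(M\,\cdot+b)*\cN(0,K_+)=T*\cN(0,K_-)\quad\text{almost everywhere.}
\end{equation}
\end{enumerate}
\end{theorem}

In particular, $d$ need not be known: it is the action dimension of any smallest model that fits. The ambiguity in the theorem does occur. For any $M$ and $b$, and any $K_-\in\cS$ with $0\preceq K_-\prec\Sigma_e$ for all $e$, equation \eqref{eq:floor} with $K_+=0$ defines a model that reproduces the data.

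\subsection{Finitely many demonstrators}

Let $\Omega\subset\Theta$ be compact and convex with nonempty interior. It may be arbitrarily small. Draw $\theta_1,\dots,\theta_m$, with $m\ge2$, independently from a law $\rho$ on $\Omega$ whose density is bounded above and away from zero. The learner knows $\Theta$ and a compact set $\cK$ with $\Omega\subset\cK\subset\Theta$, but not $\Omega$ or $\rho$.

\begin{theorem}[Recovery from $m$ demonstrators]\label{thm:upper}
Suppose Assumption~\ref{ass:rank} holds, and let $\eta,\beta\in(0,1)$. There are $C,c>0$, depending only on $T,\cG,\rho,\cK,\eta,\beta$, such that the following holds with probability at least $1-Ce^{-cm}$. For every $\eps\ge0$, every kernel $T'$ and all $\theta_1',\dots,\theta_m'\in\cK$ with
\[
\max_{e\le m}\|U'(\theta_e')-p_e\|\le\eps ,
\]
there is a gauge map $g$ with
\begin{equation}\label{eq:upper}
\sup_{\theta\in\Omega}\|U'(g\theta)-U(\theta)\|\ \le\ \delta:=C\Big(\eps^{1-\eta}+\exp\big(-c\,(m/\log m)^{1/d}\big)\Big),
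\end{equation}
and $|\theta_e'-g\theta_e|\le\delta$ for at least $(1-\beta)m$ demonstrators. Moreover $\|M^{-1}\|\le C$, and the covariances in $g\Omega$ lie between $C^{-1}I$ and $CI$.
\end{theorem}

The exponent involves $d$, although the policies vary in $D$ dimensions and $D$ can be of order $d^2$. The reason is that a solution of the heat equations has only $O(n^d)$ free Taylor coefficients up to order $n$. The next result shows that this exponent is correct.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose the next observation contains a fair $\pm1$ coin that is independent of the action and of the rest of the observation, and that $\cG$ contains this coordinate. For any $m\ge2$ and any $\theta_1,\dots,\theta_m\in\Theta$, there is a kernel $T'$ with $U'(\theta_e)=p_e$ for all $e$ and
\[
\sup_{\theta\in\Omega}\|U'(g\theta)-U(\theta)\|\ \ge\ \exp\big(-C\,m^{1/d}\log m\big)
\]
for every gauge map $g$ such that $\|M^{-1}\|\le\Lambda$ and the covariances in $g\Omega$ are positive definite and at most $\Lambda I$. Here $\Lambda>0$ is arbitrary, and $C$ depends only on $\Lambda$ and $\Omega$.
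\end{theorem}

Appending such a coin to an environment preserves Assumption~\ref{ass:rank}. So in general no finite number of demonstrators gives exact identification. With $\ell=\log(1/\delta)$, the number needed for accuracy $\delta$ lies between constant multiples of $(\ell/\log\ell)^d$ and $\ell^d\log\ell$.

\subsection{From statewise to global identifiability}

The gauge map can depend continuously on the state, so continuity alone does not align the actions. Actuator limits do. Let $\clip$ be the coordinatewise projection onto the box $[-1,1]^d$. Call a model \emph{saturating} if $T(o,a)=T(o,\clip a)$, the map $T(o,\cdot)$ is injective on the box, and $\int\varphi\,dT(o,a)$ is separately continuous in $o$ and $a$ for each $\varphi\in\cG$.

\begin{assumption}[Global identifiability conditions]\label{ass:global}
The space $\cO$ is connected and the true model is saturating. At every state, the restriction of $T(o,\cdot)$ to the box is complete, and $\{\theta_e(o)\}$ is not Lebesgue-null in $\Theta$.
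\end{assumption}

\begin{theorem}[Global identifiability from actuator limits]\label{thm:global}
Under Assumption~\ref{ass:global}, consider any saturating candidate with $D'\le D$ that has the same observable laws at every state. Then there is one signed permutation matrix $\Pi$ such that, for all $o$, $a$ and $e$,
\[
T'(o,\Pi a)=T(o,a),\qquad \mu_e'(o)=\Pi\mu_e(o),\qquad \Sigma_e'(o)=\Pi\Sigma_e(o)\Pi^\top .
\]
\end{theorem}

The noise floor has disappeared, so motor noise is fully separated from environmental noise. No relation between a demonstrator's policies at different states is assumed.

Labels from one demonstrator at one state fix $\Pi$. Suppose the absolute values of the coordinates of that demonstrator's mean clipped action differ from each other and from zero by at least $\Delta$. By Hoeffding's inequality, $O(\Delta^{-2}\log(2d/\zeta))$ labeled actions estimate every coordinate within $\Delta/3$ with probability $1-\zeta$. This determines $\Pi$.

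\subsection{Global identifiability under unknown motor noise}\label{sec:diffusion}

A Gaussian policy is the law of a Brownian motion started at the intended action. We now let both this process and the action space be unknown.

\begin{definition}[Diffusion model]
A \emph{diffusion model} consists of a compact connected smooth manifold $\cA$ of positive dimension without boundary, a generator $\cL=\frac12\Delta_{\mathsf g}+Z$ given by a smooth metric $\mathsf g$ and a smooth vector field $Z$, and complete kernels $T(o,\cdot)$ on $\cA$. At state $o$, demonstrator $e$ plays the position at time $\tau_e(o)$ of the $\cL$-diffusion started at $x_e(o)$. At each state these times lie in a compact subset of $(0,\infty)$. We write $U_o(x,\tau)$ for the response map.
\end{definition}

Thus the size, shape and bias of the motor error may depend arbitrarily and smoothly on the action. This mechanism is shared across states and demonstrators.

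\begin{theorem}[Global identifiability from asymmetric noise]\label{thm:diffusion}
Suppose the truth is a diffusion model and the identity is the only isometry of $(\cA,\mathsf g)$. Suppose that at each state the pairs $(x_e(o),\tau_e(o))$ form a dense subset of $\cA\times I_o$, for a compact interval $I_o$ of positive length. Consider any diffusion model, of any dimension, with the same observable laws. Then there are a diffeomorphism $\psi:\cA\to\cA'$ and a number $\lambda>0$, both independent of the state, and numbers $K(o)$, such that $\psi_*\cL=\lambda\cL'$ and
\[
x_e'(o)=\psi(x_e(o)),\qquad \tau_e'(o)=\lambda\tau_e(o)+K(o),\qquad U_o'(\psi(x),\lambda\tau+K(o))=U_o(x,\tau)
\]
for all $o$, all $e$ and all $(x,\tau)\in\cA\times I_o$.
\end{theorem}

In dimension at least two, a generic metric has no nontrivial isometry \citep{ebin1970}. The theorem uses no topology on $\cO$. It therefore aligns actions across discrete states and unrelated scenes, where a continuity argument has nothing to work with.

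\section{Estimation}

Theorem~\ref{thm:upper} covers every model that fits, so the estimator needs no penalty on volume or on policy collapse. Let $\|\cdot\|$ be a kernel mean embedding norm as in Section~3. Suppose each demonstrator supplies $n$ independent transitions from the state in question, with empirical law $\hat p_e$. For $\zeta\in(0,1)$, return any kernel $T'$ and any $\theta_1',\dots,\theta_m'\in\cK$ with
\begin{equation}\label{eq:est}
\max_{e\le m}\|U'(\theta_e')-\hat p_e\|\le\eps_n:=\frac{1+\sqrt{2\log(m/\zeta)}}{\sqrt n}.
\end{equation}

\begin{corollary}[Nearly parametric rate]\label{cor:est}
In the setting of Theorem~\ref{thm:upper}, with probability at least $1-\zeta-Ce^{-cm}$, problem \eqref{eq:est} is feasible and every solution satisfies the conclusions of that theorem with $\eps=2\eps_n$. In particular, dividing $N$ transitions among $m=\lceil(\log N)^{d+1}\rceil$ demonstrators gives $\delta=O(N^{-1/2+\eta})$ with probability $1-O(1/N)$.
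\end{corollary}

The exponent $1/2$ cannot be exceeded uniformly over kernels, since $N$ samples cannot reliably detect a bias of order $N^{-1/2}$ in the coin of Theorem~\ref{thm:lower}. If states do not repeat, any regression estimate of the $p_e$ at the given state can replace $\hat p_e$, with its own error in place of $\eps_n$.

\paragraph{Scope.}
The rates are statewise and concern the response map on $\Omega$. Passing from $U$ to pointwise values of $T$ is a deconvolution problem, for which we claim no rate. The constants come partly from a compactness argument and may be large for small patches or large $d$. Theorems~\ref{thm:global} and~\ref{thm:diffusion} are population statements. Problem \eqref{eq:est} is convex in $T'$ for fixed policies, but we give no efficient algorithm for the joint problem.

\section{Conclusion}

Demonstrators who differ in both intention and precision reveal a continuous action space through nonparametric stochastic dynamics. Their policies may have full support and be close to one another, and the number required grows only like $\log^d(1/\delta)$. Actuator limits or asymmetric motor noise then give the recovered actions the same meaning at every state. Rates for this global alignment, and efficient algorithms, remain open.

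\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:means}}

For $t<1$, the map $h_t(\mu)=\mu+t(\sin\mu_1,0,\dots,0)$ is a diffeomorphism of $\R^d$. Taylor's formula gives, uniformly in $\mu$,
\[
U(h_t(\mu),I)=\sum_{j<n}t^jU_j(\mu)+O(t^n),\qquad U_j(\mu)=\frac{\sin^j\mu_1}{j!}\,\partial_{\mu_1}^jU(\mu,I).
\]
Gaussian convolution is a bijection on trigonometric polynomials. Hence $U_j=T_j*\cN(0,I)$ for vectors $T_j$ of trigonometric polynomials. We have $T_0=T$, and the entries of $T_j$ sum to zero for $j\ge1$. So $T'=\sum_{j<n}t^jT_j$ is a kernel for small $t$, and it fits within $O(t^n)$ with $\mu_e'=h_t^{-1}(\mu_e)$. The first coordinate of $h_t^{-1}(\mu)$ is $\mu_1-t\sin\mu_1+O(t^2)$. Since the sine has positive distance from the affine functions on $[-1,1]$, the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

In this proof and the next we assume $I\in\cS$ and $I\in\cS'$, after a linear change of coordinates in each model.

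A \emph{response family} is a collection $U=(U_\varphi)_{\varphi\in\cG}$ with $U_\varphi(\mu,\Sigma)=\int f_\varphi\,d\cN(\mu,\Sigma)$, where the $f_\varphi$ are measurable and $|f_\varphi|\le1$. A kernel defines one through $f_\varphi(a)=\int\varphi\,dT(a)$. Write $\partial_i$ for $\partial/\partial\mu_i$, and $\partial_S$ for the derivative in $\Sigma$ in the direction $S$. Every response family solves the heat equations
\begin{equation}\label{eq:heat}
L_SU_\varphi=0,\qquad L_S:=\partial_S-\tfrac12\sum_{i,j}S_{ij}\partial_i\partial_j .
\end{equation}

\begin{lemma}[Analyticity and compactness]\label{lem:analytic}
Every compact set of pairs $(\mu,\Sigma)$ with $\Sigma\succ0$ has a complex neighborhood on which all components of all response families are holomorphic and bounded by $2$. Every sequence of response families has a subsequence that converges to a response family, uniformly on this neighborhood for each $\varphi$.
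\end{lemma}

\begin{proof}
The Gaussian density extends holomorphically in $(\mu,\Sigma)$. Its $L^1$ norm is continuous near the real points and equals one at them. This proves the first claim. The Banach--Alaoglu theorem and a diagonal argument give a subsequence along which every $f_\varphi$ converges weak-$*$ in $L^\infty$. Then $U_\varphi$ converges pointwise, and hence uniformly on a smaller neighborhood by Montel's theorem.
\end{proof}

\begin{lemma}[Chain rule]\label{lem:chain}
Let $V$ be smooth on an open subset of $\R^d\times\cS$ and solve \eqref{eq:heat} for all $S\in\cS$. Let $h=(y,s)$ be a smooth map into this set from an open subset of $\R^{d'}\times\cS'$, and put $J=\partial y/\partial\mu$. For $S\in\cS'$,
\[
L_S(V\circ h)=\sum_{1\le|\alpha|\le4}c_\alpha\cdot(\partial_\mu^\alpha V)\circ h ,
\]
where the polynomial $P_S(\xi)=\sum_\alpha c_\alpha\xi^\alpha$ does not depend on $V$ and has homogeneous parts
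\begin{align*}
P_S^{(1)}&=\xi^\top L_Sy, &
P_S^{(3)}&=-\tfrac12\sum_{i,j}S_{ij}\,(J^\top\xi)_i\;\xi^\top(\partial_js)\xi,\\
P_S^{(2)}&=\tfrac12\,\xi^\top(L_Ss-JSJ^\top)\xi, &
P_S^{(4)}&=-\tfrac18\sum_{i,j}S_{ij}\;\xi^\top(\partial_is)\xi\;\xi^\top(\partial_js)\xi .
\end{align*}
If $J$ is invertible and $E_{ijl}$ is entry $(i,j)$ of $J^{-1}\partial_l(JJ^\top)J^{-\top}$, then
\begin{equation}\label{eq:christoffel}
2\,(J^{-1}\partial_j\partial_ly)_i=E_{ijl}+E_{ilj}-E_{jli}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell(\xi)=\xi^\top y+\frac12\xi^\top s\,\xi$. By \eqref{eq:heat}, any first derivative $\partial$ satisfies $\partial(V\circ h)=[(\partial\ell)(\partial_\mu)V]\circ h$, where the coefficients of $\partial\ell$ are treated as constants inside the bracket. The same formula applies to every $\partial_\mu^\alpha V$. Using it twice gives $P_S=L_S\ell-\frac12\sum_{i,j}S_{ij}\,\partial_i\ell\,\partial_j\ell$, which has the stated parts. Finally, $G_{ijl}=(J^{-1}\partial_j\partial_ly)_i$ is symmetric in $j,l$, and $E_{ijl}=G_{ijl}+G_{jil}$. Substitution gives \eqref{eq:christoffel}.
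\end{proof}

\begin{lemma}[Exact matching]\label{lem:match}
Let $U$ satisfy Assumption~\ref{ass:rank}, and let $U'$ be any response family on $\Theta'$ with $D'\le D$. There is a null set $\cZ\subset\Theta$ with the following property. If $U(\theta)=U'(\theta')$ with $\theta\notin\cZ$ and $\theta'\in\Theta'$, then $d'=d$ and $\theta'=g\theta$ for a gauge map $g$ that satisfies $M\cS M^\top=\cS'$, $K\in\cS'$, and Theorem~\ref{thm:exact}(a). The map $g$ is the same for all such pairs, and \eqref{eq:floor} holds with $f_\varphi',f_\varphi$ in place of $T',T$.
\end{lemma}

\begin{proof}
\emph{A local correspondence.} By \eqref{eq:heat} and Assumption~\ref{ass:rank}(i), the differential of $U$ is injective on $\Theta$. So $\Theta$ is covered by countably many open sets $B$, on each of which some $D$ components of $U$ form an analytic diffeomorphism $x:B\to x(B)\subset\R^D$. Let $x'$ consist of the same components of $U'$. The critical values of $x'$ form a null set by Sard's theorem, and we put their preimages under $x$ in $\cZ$. If $D'<D$, every value of $x'$ is critical and there is nothing more to prove.

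Let $D'=D$. On the open set of regular points of $x'$ with value in $x(B)$, the map $k=x^{-1}\circ x'$ is an analytic local diffeomorphism. On each of the countably many components of this set, the equation $U\circ k=U'$ holds either identically or on a null set. In the second case, add the image of that null set under $k$ to $\cZ$. Now if $U(\theta)=U'(\theta')$ and $\theta\in B\setminus\cZ$, then $\theta=k(\theta')$ and $U\circ k=U'$ on a ball around $\theta'$.

\emph{Rigidity.} Apply Lemma~\ref{lem:chain} on this ball with $V=U_\varphi$ and $h=k=(y,s)$. Since $L_SU'=0$, Assumption~\ref{ass:rank}(i) gives $P_S=0$ for all $S\in\cS'$. From $P_I^{(4)}=0$ we get $\partial_js=0$ for all $j$. Then $P_S^{(2)}=0$ reads $\partial_Ss=JSJ^\top$.

The differential of $k$ is onto and $I\in\cS$, so $JSJ^\top=I$ for some $S$, and $J$ is onto. The differential is also injective, and $\partial_js=0$, so $J$ is injective. Thus $d'=d$. Since $JJ^\top=\partial_Is$ does not depend on $\mu$, \eqref{eq:christoffel} gives $\partial_j\partial_ly=0$. Then $P_S^{(1)}=0$ gives $\partial_Sy=0$. Hence $J$ is constant, and $k$ is the restriction of a gauge map that takes $\R^d\times\cS'$ onto $\R^d\times\cS$. Let $g$ be its inverse.

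\emph{Extension.} We have $U'\circ g=U$ near $\theta=(\mu_0,\Sigma_0)$, and hence at $(\mu,\Sigma_0)$ for all $\mu$ by analyticity. With $\tilde f_\varphi=f_\varphi'(M\cdot+b)$, this says that
\begin{equation}\label{eq:conv}
\tilde f_\varphi*\cN(0,\Sigma+K_+-K_-)=f_\varphi*\cN(0,\Sigma)
\end{equation}
for $\Sigma=\Sigma_0$. Convolution with a possibly degenerate Gaussian is injective on $L^\infty$, since its Fourier multiplier is smooth and has no zeros. Convolving \eqref{eq:conv} with $\cN(0,K_-)$ and cancelling $\cN(0,\Sigma)$ shows that, for any $\Sigma$ with $\Sigma\succ0$ and $\Sigma+K_+-K_-\succ0$, it is equivalent to $\tilde f_\varphi*\cN(0,K_+)=f_\varphi*\cN(0,K_-)$. The latter does not involve $\Sigma$. This proves \eqref{eq:floor} and (a).

\emph{Uniqueness.} If $g$ and $\bar g$ both arise in this way, then $U\circ g^{-1}=U'=U\circ\bar g^{-1}$ at all points of $\Theta'$ with sufficiently large covariance. By Assumption~\ref{ass:rank}(ii), $g^{-1}=\bar g^{-1}$ on this open set. Hence $g=\bar g$.
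\end{proof}

Since $\{\theta_e\}$ is not null, some $\theta_e$ lies outside $\cZ$. Theorem~\ref{thm:exact} now follows from Lemma~\ref{lem:match}, because $\cG$ is countable and separates measures. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\rho_m$ be the empirical law of the $\theta_e$. We use three standard results.
\begin{enumerate}[label=(F\arabic*)]
\item Suppose membership of a point in the set indexed by $w\in\R^k$ is given by a fixed Boolean formula in $s$ polynomial inequalities, each of degree at most $\Delta$ in the point and $w$. Then the class has VC dimension at most $2k\log_2(8e\Delta s)$ \citep[Theorem~2.2]{goldberg1995}.
\item Over a class of VC dimension at most $V\le m$, the event $\sup_X|\rho_m(X)-\rho(X)|>p$ has probability at most $8(em/V)^Ve^{-mp^2/32}$ \citep[Chapters~12--13]{devroye1996}.
\item Let $B\subset\R^D$ be a ball of radius $r$, let $X\subset B$ have positive volume, and let $Q$ be a polynomial of degree at most $n$. Then $\sup_B|Q|\le(4D|B|/|X|)^n\sup_X|Q|$ \citep{brudnyi1973}. Also $\sup_B|\nabla Q|\le(n^2/r)\sup_B|Q|$, by Markov's inequality for the ball.
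\end{enumerate}

\paragraph{Step 0: uniform bounds.}
By compactness, choose a finite vector $u$ of components of $U$ such that the vectors $\partial_\mu^\alpha u$, $1\le|\alpha|\le4$, are linearly independent throughout $\Omega$. Then the Jacobian $\mathrm du$ is injective on $\Omega$. For other families, lower-case letters denote the same components.

Let $\Gamma$ be the set of gauge maps $g_0$ that preserve $\R^d\times\cS$, map $\Omega$ into $\cK$, and satisfy $U=U'\circ g_0$ on $\Omega$ for some response family $U'$. The parameters $M,b,K$ are bounded on $\Gamma$, since $\Omega$ has interior and $\cK$ is bounded. So is $M^{-1}$, because $\partial_\mu u=((\partial_\mu u')\circ g_0)M$ and $\partial_\mu u'$ is uniformly bounded on $\cK$.

Write $\Omega_R$ for the complex $R$-neighborhood of $\Omega$. By Lemma~\ref{lem:analytic} we can fix $R>0$ so that, for every $g_0\in\Gamma$, the set $g_0\Omega_R$ lies in the neighborhood of $\cK$ given by that lemma. Then for \emph{every} response family $U'$, the components of $V=U'\circ g_0$ are holomorphic and bounded by $2$ on $\Omega_R$. They also solve \eqref{eq:heat}. No constant below depends on the candidate, $g_0$, $\varphi$, $m$ or $\eps$.

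\paragraph{Step 1: coarse alignment.}
We claim that for every $\kappa>0$ there is $\kappa'\in(0,1)$ with the following property. If $\eps\le\kappa'$ and the Wasserstein distance between $\rho_m$ and $\rho$ is at most $\kappa'$, then some $g_0\in\Gamma$ satisfies
\begin{equation}\label{eq:coarse}
\sup_{\Omega_R}|v-u|\le\kappa,\qquad |z_e-\theta_e|\le\kappa\ \text{ for at least }(1-\kappa)m\text{ indices }e,
\end{equation}
where $V=U'\circ g_0$ and $z_e=g_0^{-1}\theta_e'$. Call these indices \emph{good}.

Suppose not, and take a sequence of counterexamples with $\kappa'\to0$. Along a subsequence, the families $U'$ converge to a response family $U'_\infty$, and the empirical laws of $(\theta_e,\theta_e')$ converge weakly to a law $\pi$ on $\Omega\times\cK$ with first marginal $\rho$. For each $\varphi$, uniform convergence gives $\int|U_\varphi(\theta)-U'_{\infty,\varphi}(\theta')|\,d\pi=0$. Since $\rho$ has a density, Lemma~\ref{lem:match} yields one gauge map $g_0$ such that $U'_\infty\circ g_0=U$ and $\theta'=g_0\theta$ holds $\pi$-almost surely. The support of $\rho$ is $\Omega$, so $g_0\Omega\subset\cK$ and $g_0\in\Gamma$. With this $g_0$, we have $v\to u$ uniformly on $\Omega_R$. The closed set $\{|g_0^{-1}\theta'-\theta|\ge\kappa\}$ is $\pi$-null, so its empirical mass tends to zero. Thus \eqref{eq:coarse} eventually holds, a contradiction.

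We assume \eqref{eq:coarse} from now on, with $\kappa$ small and fixed in Step 5.

\paragraph{Step 2: an analytic matching map.}
Put
\[
F(\theta,z)=\mathrm du(\theta)^\top\big(v(z)-u(\theta)\big),\qquad H(\theta)=\mathrm du(\theta)^\top\mathrm du(\theta).
\]
The matrix $H$ is invertible on $\Omega$. By continuity and Cauchy's estimates, there is $R_1\in(0,R/4)$ such that, for all small $\kappa$,
\[
\|I-H(\theta)^{-1}\partial_zF(\theta,z)\|\le\tfrac12\qquad\text{for }\theta\in\Omega_{R_1},\ |z-\theta|\le R_1 .
\]
Also $|F(\theta,\theta)|\le C\kappa$. So $z\mapsto z-H(\theta)^{-1}F(\theta,z)$ is a contraction of this ball into itself. Its fixed point $h(\theta)$ is holomorphic in $\theta$ and real for real $\theta$. It satisfies $F(\theta,h(\theta))=0$ and $|h(\theta)-\theta|\le C\kappa$, and $|z-h(\theta)|\le C|F(\theta,z)|$ on the ball.

The functions $W_\varphi=V_\varphi\circ h-U_\varphi$ are holomorphic and bounded by $4$ on $\Omega_{R_1}$. Since $V(z_e)=U'(\theta_e')$ and the $V_\varphi$ are uniformly Lipschitz on $\Omega_{2R_1}$, every good $e$ satisfies
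\begin{equation}\label{eq:samples}
|z_e-h(\theta_e)|\le C\eps,\qquad |W_\varphi(\theta_e)|\le C\eps\quad\text{for all }\varphi\in\cG .
\end{equation}

\paragraph{Step 3: from the sample to all of $\Omega$.}
Cover $\Omega$ by finitely many real balls $B_j$ with centers $c_j\in\Omega$ and radius $r\le\min(1,R_1/4)$, and put $q=2r/R_1$. Let $Q$ be the Taylor polynomial of $W_\varphi$ at $c_j$ of degree $n\ge1$. On the complex ball of radius $2r$, Cauchy's estimates give $|W_\varphi-Q|\le4q^n$. Hence
\begin{equation}\label{eq:taylor}
\sup_{B_j}|W_\varphi-Q|\le4q^n,\qquad \|W_\varphi-Q\|_{C^5(B_j)}\le C_rq^n .
\end{equation}

We next show that $Q$ has few degrees of freedom. Let $w$ list the $\mu$-derivatives of order at most $2n$ of $v$ and $V_\varphi$ at $h(c_j)$, those of $U_\varphi$ at $c_j$, and the entries of $\partial_zF(c_j,h(c_j))^{-1}$. This vector has at most $Cn^d$ entries. By \eqref{eq:heat}, each derivative in $\Sigma$ can be traded for two derivatives in $\mu$. So all Taylor coefficients of $F$, $V_\varphi$ and $U_\varphi$ up to order $n$, at the relevant points, are affine in $w$.

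Write $h(c_j+t)=h(c_j)+\sum_{i\ge1}h_i(t)$, with $h_i$ homogeneous of degree $i$. The degree-$i$ part of $F(c_j+t,h(c_j+t))=0$ expresses $\partial_zF\cdot h_i$ as a sum of terms. Each term is a Taylor coefficient of $F$, times a monomial in $t$, times a product of entries of $h_{i_1},\dots,h_{i_l}$. Here $i_1+\dots+i_l\le i$, and $i_1<i$ if $l=1$. By induction, for $i\le n$ the coefficients of $h_i$ are fixed polynomials in $w$ of degree at most $4i-2$: every term has degree at most $4i-3$, and multiplying by $(\partial_zF)^{-1}$ adds one. Consequently the coefficients of $Q$ are fixed polynomials in $w$ of degree at most $4n$.

Now let $w$ and a threshold $\sigma$ range freely. The sets $\{\theta\in B_j:|Q(\theta)|\le\sigma\}$ form a class that contains $B_j$ and depends on neither the sample nor the candidate. By (F1) its VC dimension is at most $Cn^d\log(n+1)$. Put
\[
p=\tfrac18\min_j\rho(B_j),\qquad n_*=\big\lfloor c_0(m/\log m)^{1/d}\big\rfloor .
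\]
If $c_0$ is small in terms of $p$, then (F2) and a union bound give an event of probability at least $1-Ce^{-cm}$ on which $|\rho_m-\rho|\le p$ for all these sets, all $j$ and all $1\le n\le n_*$.

Work on this event, and assume $\kappa\le p$. By \eqref{eq:samples} and \eqref{eq:taylor}, the set $X=\{\theta\in B_j:|Q(\theta)|\le C\eps+4q^n\}$ contains every good $\theta_e$ in $B_j$. Therefore
\[
\rho(X)\ge\rho_m(B_j)-\kappa-p\ge\rho(B_j)-3p\ge\rho(B_j)/2 .
\]
Since $\Omega$ is a convex body and the density is bounded above and below, $|X|\ge c_1|B_j|$ with $c_1>0$ \emph{independent of $r$}. With $C_1=4D/c_1$, (F3) gives
\[
\|Q\|_{C^5(B_j)}\le C_r\,n^{10}C_1^n(\eps+q^n)\le C_r'\,(2C_1)^n(\eps+q^n).
\]
Fix $r$ so small that $2C_1\le q^{-\eta}$. Then $\|W_\varphi\|_{C^5(\Omega)}\le Cq^{-\eta n}(\eps+q^n)$ for all $1\le n\le n_*$. Take the least such $n$ with $q^n\le\eps$, or $n=n_*$ if there is none. This gives
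\begin{equation}\label{eq:omega}
\sup_{\varphi\in\cG}\|W_\varphi\|_{C^5(\Omega)}\le\omega:=C\big(\eps^{1-\eta}+q^{(1-\eta)n_*}\big).
\end{equation}

\paragraph{Step 4: stable rigidity.}
Write $h=(y,s)$ and $J=\partial y/\partial\mu$. All norms in this step are on $\Omega$, and $S$ ranges over a basis of $\cS$ that contains $I$. By Cauchy's estimates, $h$ is within $C\kappa$ of the identity in $C^5$.

Since $L_Su=0$, \eqref{eq:omega} shows that $L_S(v\circ h)=O(\omega)$ in $C^3$. The matrix with columns $(\partial_\mu^\alpha v)\circ h$, $1\le|\alpha|\le4$, is within $C\kappa$ in $C^3$ of the matrix with columns $\partial_\mu^\alpha u$. For small $\kappa$ it therefore has a left inverse bounded in $C^3$. By Lemma~\ref{lem:chain}, the coefficients of $P_S$ are $O(\omega)$ in $C^3$.

The quartic part of $P_S$ would give only $\partial_js=O(\sqrt\omega)$, so we use the cubic part. We claim that the linear map
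\[
\cS^d\ni(Z_1,\dots,Z_d)\ \longmapsto\ \Big(\sum_{i,j}S_{ij}\,(J^\top\xi)_i\;\xi^\top Z_j\xi\Big)_S
\]
into tuples of cubic forms is injective when $J=I$. Suppose its value is zero, and consider the vector field $Y(\xi)=(\xi^\top Z_j\xi)_{j\le d}$. Then $\xi^\top SY(\xi)=0$ for all $S\in\cS$. Taking $S=I$ gives $\xi\cdot Y=0$. Taking $S=Z_j$ for each $j$ gives $(Y\cdot\nabla)Y=0$. Hence
\[
0=(Y\cdot\nabla)(\xi\cdot Y)=|Y|^2+\xi\cdot(Y\cdot\nabla)Y=|Y|^2,
\]
which proves the claim. For $J$ near $I$, the map thus has a left inverse that is smooth in $J$. Since $\partial_js\in\cS$, the bound on $P_S^{(3)}$ gives $\partial_js=O(\omega)$ in $C^3$.

The bound on $P_S^{(2)}$ now gives
\begin{equation}\label{eq:ds}
\partial_Ss-JSJ^\top=O(\omega)\quad\text{in }C^2 .
\end{equation}
Differentiating this in $\mu$, with $S=I$, gives $\partial_l(JJ^\top)=O(\omega)$ in $C^1$. By \eqref{eq:christoffel}, $\partial_j\partial_ly=O(\omega)$ in $C^1$. The bound on $P_S^{(1)}$ then gives $\partial_Sy=O(\omega)$ in $C^1$. So every first derivative of $J$ is $O(\omega)$.

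Fix $\theta_0\in\Omega$, and let $\gamma$ be the gauge map with matrix $J(\theta_0)$ and $\gamma\theta_0=h(\theta_0)$. Since $\Omega$ is convex, $J=J(\theta_0)+O(\omega)$. Together with \eqref{eq:ds} and the bounds on $\partial_js$ and $\partial_Sy$, this shows that all first derivatives of $h-\gamma$ are $O(\omega)$. Hence $\sup_\Omega|h-\gamma|\le C\omega$.

\paragraph{Step 5: conclusion.}
The constants $R$, $R_1$, $C_1$, $r$ and $p$ were chosen without reference to $\kappa$. Fix $\kappa\le\min(p,\beta)$ small enough for Steps 2 and 4 and for the next paragraph, and take $\kappa'$ from Step 1. The Wasserstein condition there fails with probability at most $Ce^{-cm}$, by Hoeffding's inequality on a fine finite partition of $\Omega$.

Set $g=g_0\circ\gamma$. For $\theta\in\Omega$, the point $g\theta$ is within $C\omega$ of $g_0h(\theta)$, which is within $C\kappa$ of $\cK$. For small $\kappa$ and $\omega$, both points lie in a fixed compact convex set with positive definite covariances, on which all $U'_\varphi$ are uniformly Lipschitz. Thus \eqref{eq:omega} gives $\|U'(g\theta)-U(\theta)\|\le C\omega$. For good $e$, \eqref{eq:samples} gives $|\theta_e'-g\theta_e|\le C(\eps+\omega)$. The bound on $M^{-1}$ follows from Step 0 and $J(\theta_0)=I+O(\kappa)$.

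In the remaining cases $\eps>\kappa'$, or $n_*=0$, or $\omega$ exceeds a fixed constant. Then the bracket in \eqref{eq:upper} is bounded below, and the identity map satisfies the conclusions once $C$ is large. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $n=\lceil m^{1/d}\rceil$. The real functions of the form
\[
f(a)=\sum_{j\in\{-n,\dots,n\}^d}c_je^{ij\cdot a/n}
\]
form a space of dimension $(2n+1)^d>m$. So one of them has $\sup|f|=1$ and $\int f\,d\cN(\mu_e,\Sigma_e)=0$ for all $e$. Define $T'$ by giving the coin mean $f(a)$, independently of the rest of the observation given $a$, and leaving the rest unchanged. Then $U'(\theta_e)=p_e$ for all $e$.

Fix an interior point $(\mu_0,\Sigma_0)$ of $\Omega$, and let $\bar f=f*\cN(0,M\Sigma_0M^\top+K)$. Testing against the coin gives
\[
\|U'(g(\mu,\Sigma_0))-U(\mu,\Sigma_0)\|\ge|\bar f(M\mu+b)| .
\]
Some $|c_j|$ is at least $(2n+1)^{-d}$, and the convolution multiplies each coefficient by at least $e^{-d\Lambda/2}$. Hence $\sup_{\R^d}|\bar f|\ge e^{-d\Lambda/2}(2n+1)^{-d}$.

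The points $M\mu+b$ with $(\mu,\Sigma_0)\in\Omega$ cover an axis-parallel cube $X$ whose side $r\in(0,1]$ depends only on $\Lambda$ and $\Omega$. In one coordinate $a_l$, the function $z^n\bar f$ is a polynomial of degree at most $2n$ in $z=e^{ia_l/n}$. Taking $2n+1$ equally spaced values of $a_l$ along the side of $X$ gives nodes on the unit circle at mutual distance at least $r/(\pi n^2)$. Lagrange interpolation in each coordinate yields
\[
\sup_{\R^d}|\bar f|\le\Big((2n+1)(2\pi n^2/r)^{2n}\Big)^d\sup_X|\bar f| .
\]
So $\sup_X|\bar f|\ge\exp(-Cn\log n)$, which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:global}}

Fix a state. Clipping does not change a measure inside the open box. There, the $\mu$-derivatives of a Gaussian density are linearly independent, and distinct Gaussian densities differ. Completeness on the box therefore gives Assumption~\ref{ass:rank}, and Theorem~\ref{thm:exact} provides a gauge map with parameters $M,b,K$.

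\emph{The noise floor vanishes.} Let $\tilde f_\varphi=f_\varphi'(M\cdot+b)$, let $\tilde\partial_i$ be the derivative along the $i$th column of $M^{-1}$, and put $\mathcal D=\prod_{i=1}^d\partial_{a_i}\tilde\partial_i$. Near any point outside the box, $f_\varphi$ is independent of some coordinate. So the distribution $\nu=\mathcal Df_\varphi$ has compact support. The same holds for $\tilde\nu=\mathcal D\tilde f_\varphi$.

Take a nonzero smooth $\chi$ with compact support in the open box. Then $\mathcal D\chi\ne0$, as its Fourier transform shows. By completeness, $\int f_\varphi\,\mathcal D\chi\,da\ne0$ for some $\varphi$. Fix this $\varphi$, so that $\nu\ne0$. By \eqref{eq:floor},
\[
\hat\nu(\xi)=\hat{\tilde\nu}(\xi)\exp\big(-\tfrac12\xi^\top(K_+-K_-)\xi\big).
\]
Suppose $K\ne0$. Since $\hat\nu$ is analytic and nonzero, some real $\xi$ has both $\hat\nu(\xi)\ne0$ and $\xi^\top(K_+-K_-)\xi\ne0$. Push $\nu$ and $\tilde\nu$ forward under $a\mapsto\xi\cdot a$. This gives two nonzero compactly supported distributions on $\R$, one of which is the convolution of the other with a nondegenerate Gaussian. That one is real analytic and compactly supported, hence zero. This contradiction shows that $K=0$. By continuity, $T'(Ma+b)=T(a)$ for all $a$.

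\emph{The affine map is a signed permutation.} In a saturating model, $a$ lies in the open box exactly when no other point of $\R^d$ has the same transition law. So $a\mapsto Ma+b$ maps the open box onto itself. It then fixes the center and permutes the facets. Hence $b=0$ and $M$ is a signed permutation matrix. Now $g$ maps $\Theta$ onto $\Theta'$, and $U(g^{-1}\theta_e')=U'(\theta_e')=U(\theta_e)$. Injectivity of $U$ gives $\theta_e'=g\theta_e$ for every $e$.

\emph{The matrix is constant.} For each signed permutation $\Pi$, the set of states at which $T'(o,\Pi a)=T(o,a)$ for all $a$ is closed. These finitely many sets cover $\cO$, and they are disjoint because $T'(o,\cdot)$ is injective on the box. By connectedness, one of them is all of $\cO$. \qed

\subsection{Proof of Theorem~\ref{thm:diffusion}}

Fix a state. Now $U_\varphi(x,\tau)=e^{\tau\cL}f_\varphi(x)$. We use the standard facts that $e^{\tau\cL}$ has a smooth kernel for $\tau>0$, and is a strongly continuous analytic semigroup on every Sobolev space of $\cA$.

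\emph{Completeness extends to distributions.} Suppose a distribution $\nu$ on $\cA$ satisfies $\nu(e^{\tau\cL}f_\varphi)=0$ for all $\varphi$. The functional $f\mapsto\nu(e^{\tau\cL}f)$ is a finite signed measure, so it vanishes by completeness. For smooth $f$, the function $t\mapsto\nu(e^{t\cL}f)$ is thus zero for $t\ge\tau$. It is analytic for $t>0$ and continuous at $0$. Hence $\nu=0$. This has two consequences.

First, $U$ is injective. If $U(x,\tau)=U(\bar x,\bar\tau)$ with $\bar\tau\ge\tau$, then $f(x)=e^{(\bar\tau-\tau)\cL}f(\bar x)$ for all smooth $f$. A point mass has no density, so $\bar\tau=\tau$, and then $\bar x=x$.

Second, a differential expression of order at most two at $(x,\tau)$ that annihilates every $U_\varphi$ is a multiple of $\partial_\tau-\cL$. Indeed, write it as $E_2+E_1\partial_\tau+E_0\partial_\tau^2$, where $E_i$ acts in $x$ and has order at most $i$. Then the distribution $E_2+E_1\cL+E_0\cL^2$ at $x$ is zero. By ellipticity, its fourth-order part gives $E_0=0$, and its third-order part shows that $E_1$ is a scalar. So $E_2=-E_1\cL$. In particular no nonzero first-order expression annihilates $U$, so $U$ is an immersion. Both consequences hold for $U'$ as well.

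\emph{The correspondence.} Let $I'\subset(0,\infty)$ be a compact interval that contains the candidate's times. By density and compactness, $U(\cA\times I_o)\subset U'(\cA'\times I')$. So $h=(U')^{-1}\circ U$ is a continuous injection on $\cA\times I_o$, and it maps $(x_e,\tau_e)$ to $(x_e',\tau_e')$. It is smooth, because finitely many components of $U'$ form local coordinates near each point. It is an immersion, because $U=U'\circ h$ is one. Write $h=(y,s)$.

At each point, $G\mapsto(\partial_\tau-\cL)(G\circ h)$ is an expression of order at most two that annihilates every $U'_\varphi$. Hence there is a function $\lambda$ such that, for all smooth $G$,
\begin{equation}\label{eq:intertwine}
(\partial_\tau-\cL)(G\circ h)=\lambda\cdot\big((\partial_{\tau'}-\cL')G\big)\circ h .
\end{equation}
Applying this to $G^2$ and to $G$ gives, for the spatial gradients,
\begin{equation}\label{eq:symbol}
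|\nabla(G\circ h)|_{\mathsf g}^2=\lambda\cdot|\nabla G|_{\mathsf g'}^2\circ h .
\end{equation}
Take $G$ to be the time coordinate. Then \eqref{eq:symbol} shows that $s$ depends only on $\tau$, and \eqref{eq:intertwine} gives $\lambda=ds/d\tau$.

It follows that $y_\tau=y(\cdot,\tau)$ is an injective immersion. By \eqref{eq:symbol}, $\mathrm dy_\tau\,\mathsf g^{-1}\mathrm dy_\tau^\top=\lambda\,\mathsf g'^{-1}$. The left side is nonzero and positive semidefinite, so $\lambda>0$ and $\mathrm dy_\tau$ is onto. Both manifolds are compact and connected, so $y_\tau$ is a diffeomorphism, and $y_\tau^*\mathsf g'=\lambda\mathsf g$.

\emph{Alignment.} Comparing volumes gives $\lambda^{\dim\cA/2}=\operatorname{vol}(\cA')/\operatorname{vol}(\cA)$. So $\lambda$ depends on neither $\tau$ nor the state. Any two of the maps $y_\tau$, at any times and states, then differ by an isometry of $(\cA,\mathsf g)$. They therefore all equal one map $\psi$, and $s=\lambda\tau+K(o)$. Finally, \eqref{eq:intertwine} with $G$ independent of time gives $\psi_*\cL=\lambda\cL'$. \qed

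\subsection{Proof of Corollary~\ref{cor:est}}

Condition on the $\theta_e$. The embedded observations have norm at most one. So $\mathbb E\|\hat p_e-p_e\|\le n^{-1/2}$, and changing one observation changes this norm by at most $2/n$. McDiarmid's inequality and a union bound give $\max_e\|\hat p_e-p_e\|\le\eps_n$ with probability at least $1-\zeta$. On this event the true model is feasible, and every feasible model fits the $p_e$ within $2\eps_n$. Theorem~\ref{thm:upper} applies.

For the last claim take $\zeta=1/N$ and $n=\lfloor N/m\rfloor$. Then $\eps_n^{1-\eta}=O(N^{-1/2+\eta})$. Since $(m/\log m)^{1/d}/\log N\to\infty$, the second term in \eqref{eq:upper} and the probability $Ce^{-cm}$ are both $O(1/N)$. \qed

\end{document}
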